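\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\bits}{\{0,1\}}
\DeclareMathOperator{\RLT}{RLT}
\DeclareMathOperator{\ans}{ans}

\begin{document}

\title{The quadratic assignment problem: the bound of Adams and Johnson cannot be computed in truly subcubic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{and level $t$ of the RLT hierarchy needs time $n^{2t+1-o(1)}$}
\titlerunning{The QAP: unconditional lower bounds for computing RLT bounds}
\institute{}
\maketitle

\begin{abstract}
The linearization of Adams and Johnson is the first level of the RLT hierarchy, which gives strong lower bounds for the quadratic assignment problem. These linear programs are much larger than the input, which consists of three $n\times n$ matrices. One may therefore hope to obtain the same bounds more cheaply, for instance by adding cuts to the small linearization of Xia and Yuan.

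We prove a limit on all such shortcuts, without any complexity assumption. For every fixed $t\geq1$, a deterministic random access machine needs $n^{2t+1}/(\log n)^{\Ocal(1)}$ steps to decide whether the level-$t$ bound of a symmetric 0/1 instance is zero, and hence to approximate it within any factor. The exponent is that of the number of equations in the linear program. In particular, time $\Ocal(n^{3-\varepsilon})$ suffices neither for the bound of Adams and Johnson nor for separation over its projection to the variables of Xia and Yuan. We also show that the worst-case encoding length of the level-$t$ bound is $n^{2t+1}$ up to logarithmic factors, and that cuts from the projection can need coefficients with nearly $n^3$ digits.

\keywords{quadratic assignment problem\and linearization\and RLT hierarchy\and cutting planes\and unconditional lower bounds}
\subclass{90C27 \and 90C60 \and 68Q17}
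\end{abstract}

\section{The quadratic assignment problem}

In the form of Koopmans and Beckmann \cite{KB57}, an instance of order $n$ of the quadratic assignment problem (QAP) consists of three $n\times n$ matrices $P$, $D$ and $C$. With $X_n$ denoting the set of permutation matrices, the task is
\begin{equation}
\label{eq:qap}
\min_{x\in X_n}\ \sum_{i\neq k,\ j\neq l}p_{ik}d_{jl}x_{ij}x_{kl}+\sum_{i,j}c_{ij}x_{ij}.
\end{equation}
We write $LX_n$ for the set of doubly stochastic matrices. An instance is \emph{binary} if all entries are $0$ or $1$ and if $P$ and $D$ are symmetric with zero diagonal.

Exact methods depend on lower bounds, and the strong linear bounds are expensive. The instance has $3n^2$ entries. Level $t$ of the reformulation-linearization technique (RLT) has $\Theta(n^{2t+1})$ equations and $\Theta(n^{2t+2})$ variables, and the case $t=1$ is the linearization of Adams and Johnson \cite{AJ94}. Huber and Riedl \cite{HR17} proposed to carry its strength over to the $\Ocal(n^2)$ variables of Xia and Yuan \cite{XY06} by cuts from its projection. They observed that separating all these cuts amounts to a feasibility problem over the large linearization, and so they confined themselves to a subfamily. This leaves open whether the large program is needed at all. It is highly structured and generated from few data, so a different algorithm might find the bound, or a violated cut, in time close to $n^2$.

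We show that there is no such algorithm. Sec.~\ref{sec:lin} describes the linearizations and earlier lower bounds. In Sec.~\ref{sec:time} we prove that the level-$t$ bound requires time $n^{2t+1}/(\log n)^{\Ocal(1)}$, whatever method is used to compute it (Thm.~\ref{thm:time}). We also determine its worst-case encoding length up to logarithmic factors (Thm.~\ref{thm:digits}). Sec.~\ref{sec:cuts} draws the consequences for cuts in the variables of Xia and Yuan.

\begin{remark}[Notation]
The level $t\geq1$ is fixed, and hidden constants may depend on it. Throughout,
\[
r=t+1,\qquad N=2t+1=2r-1 .
\]
The symbol $\oplus$ denotes bitwise addition modulo $2$, and $e_\gamma$ is a unit vector.
\end{remark}

\begin{remark}[Machine model]
An \emph{algorithm} is a deterministic word RAM. It has a fixed program with load, store and jump instructions and finitely many operations on words, each computable in time polynomial in the word length. Every instruction costs one step. On instances of order $n$, the word length may be any fixed polynomial in $\lceil\log n\rceil$. Our lower bounds thus also cover multitape Turing machines. A program is \emph{standard} if its operations are addition, subtraction, shifts and bitwise Boolean operations.
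\end{remark}

\section{Linearizations of the QAP}
\label{sec:lin}

\subsection{The linearization of Adams and Johnson and its higher levels}

Level $t$ of the RLT hierarchy \cite{SA90} has a variable $y_S\geq0$ for every set $S$ of at most $r$ index pairs. It stands for $\prod_{(i,j)\in S}x_{ij}$. The constraints are $y_\emptyset=1$ and, for all $|S|\leq t$,
\begin{equation}
\label{eq:rlt}
\sum_{j=1}^n y_{S\cup\{(i,j)\}}=y_S\quad\forall i,\qquad\qquad
\sum_{i=1}^n y_{S\cup\{(i,j)\}}=y_S\quad\forall j .
\end{equation}
We abbreviate $y_{ij}=y_{\{(i,j)\}}$ and $y_{ijkl}=y_{\{(i,j),(k,l)\}}$. The bound $\RLT_t(P,D,C)$ is the minimum of
\[
\sum_{i\neq k,\ j\neq l}p_{ik}d_{jl}y_{ijkl}+\sum_{i,j}c_{ij}y_{ij}.
\]
We call the two sums the \emph{quadratic} and the \emph{linear cost} of $y$. Levels $2$ and $3$ were developed for the QAP in \cite{AGHH07} and \cite{HZGHS12}.

\subsection{The linearization of Xia and Yuan}

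Building on \cite{KB78}, Xia and Yuan use one variable $z_{ij}$ for each product $x_{ij}\sum_{k\neq i,\,l\neq j}p_{ik}d_{jl}x_{kl}$. Let $l_{ij}$ and $u_{ij}$ be the least and the greatest value of this product over the $x\in X_n$ with $x_{ij}=1$. The relaxation $LXY(D,P)$ consists of the pairs $(x,z)$ with $x\in LX_n$ and
\begin{equation}
\label{eq:xy}
z_{ij}\geq l_{ij}x_{ij},\qquad
z_{ij}\geq\sum_{k\neq i,\ l\neq j}p_{ik}d_{jl}x_{kl}+u_{ij}(x_{ij}-1)\qquad\forall i,j .
\end{equation}
Let $PAJ(D,P)$ be the image of the level-$1$ polytope under
\[
x_{ij}=y_{ij},\qquad z_{ij}=\sum_{k\neq i,\ l\neq j}p_{ik}d_{jl}y_{ijkl}.
\]
Huber and Riedl \cite[Thm.~1]{HR17} proved $PAJ(D,P)\subseteq LXY(D,P)$. They also introduced the \emph{$ab$-cuts}, which up to a change of signs read
\begin{equation}
\label{eq:ab}
z_{ab}\geq\Big(\sum_{l\neq b}\beta^1_l+\sum_{k\neq a}\beta^2_k\Big)x_{ab}-\sum_{k\neq a,\ l\neq b}\delta_{kl}x_{kl},
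\end{equation}
where $\delta\geq0$ and $\beta^1_l+\beta^2_k-\delta_{kl}\leq p_{ak}d_{bl}$. These cuts are valid for $PAJ(D,P)$. Hof and Walter \cite{HW25} extended the dominance of the bound of Adams and Johnson to all formulations in which each constraint involves only one row or one column of $z$.

\subsection{Earlier lower bounds}

Unconditional polynomial time bounds by diagonalization were obtained for pebble games by Adachi, Iwata and Kasai \cite{AIK84}. Berkholz \cite{B13} deduced that multitape Turing machines cannot decide in time $\Ocal(m^{(k-3)/12})$ whether strong $k$-consistency can be established for an instance of size $m$. Recently, time $n^{\Omega(k)}$ was shown to be necessary for $k$-dimensional Weisfeiler--Leman equivalence for all sufficiently large $k$, also on word RAMs \cite{OAI26}; see also \cite{WL26}. This is the closest earlier work, because the Weisfeiler--Leman tests interleave with the RLT levels for graph isomorphism \cite{AM13}, a special case of the QAP. It does not cover the low levels used in computations. Moreover, the test of dimension $k$ runs in time $n^{k+\Ocal(1)}$, so for large $t$ that approach can give only about half of the exponent $2t+1$.

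Pr\r{u}\v{s}a and Werner \cite{PW19} showed that several classical relaxations are as hard as general linear programming, which is a statement of relative hardness. Lower bounds on the size of Sherali--Adams certificates appear in \cite{ALN16}, and lower bounds on the coefficients of sum-of-squares certificates in \cite{RW17,H21}.

We borrow two further ideas. Heath, Kolesnikov and Ostrovsky \cite{HKO23} and Heath \cite{H23} simulate random access by cyclic circuits, using read-once memory and a network that routes requests one at a time. Prop.~\ref{prop:horn} is a version of their simulation with the regularity that we need. Lemmas~\ref{lem:hide} and~\ref{lem:clause} use additive secret sharing in the manner of \cite{GMW87} and the pairwise comparison of views in the manner of \cite{IKOS07}. We prove all three statements in full.

\section{The time needed to compute the bounds}
\label{sec:time}

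We embed an arbitrary computation of nearly $n^N$ steps into the level-$t$ relaxation of an instance of order $n$. The exponent has the following source. If a permutation fixes all points outside $r$ short cycles, then a variable $y_S$ can observe one arc of each cycle, that is, $2r$ vertices. The equations \eqref{eq:rlt} allow one of these arcs to slide along its cycle while $2r-1=N$ vertices stay under observation. These $N$ vertices will name one of nearly $n^N$ facts about the computation.

\subsection{Three intermediate problems}

\paragraph{Horn systems.}
A \emph{Horn system} of dimension $L$ has the \emph{atoms} $s\in\bits^L$, an axiom $s^0$, a goal $s^1$ and a list of rules. A rule $(Q,v,v')$ consists of a subcube $Q$, given by fixing some coordinates, and two vectors $v,v'\in\bits^L$. It allows any $s\in Q$ to be derived from $s\oplus v$ and $s\oplus v'$. Derivations start from the axiom. A \emph{potential} is a function $\xi:\bits^L\to[0,1]$ with $\xi(s^1)=1$ and
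\begin{equation}
\label{eq:pot}
\xi(s)\leq\xi(s\oplus v)+\xi(s\oplus v')\qquad\text{for all rules $(Q,v,v')$ and all $s\in Q$.}
\end{equation}
The goal is underivable if and only if some potential has $\xi(s^0)=0$. Indeed, such a potential vanishes on all derivable atoms, and conversely one can take the indicator function of the underivable atoms.

\paragraph{Cube programs.}
A \emph{cube program} acts on an \emph{address} $s\in\bits^L$ and a \emph{state} $\sigma=(\kappa,m)$. The state consists of three resident bits $\kappa=(f,g,h)$ and a mobile bit $m$. A \emph{run} of a program with $K$ instructions is a sequence $\mu_0,\dots,\mu_K$ of probability distributions of $(s,\sigma)$. Instruction $j$ is of one of two kinds.
\begin{itemize}
\item $\mathrm{local}(\gamma,\mathcal R)$ requires a joint distribution of $(s,\sigma,\sigma')$ with $(s,\sigma)\sim\mu_{j-1}$ and $(s,\sigma')\sim\mu_j$, under which $(s_\gamma,\sigma,\sigma')$ always lies in the relation $\mathcal R$.
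\item $\mathrm{move}(\gamma)$ requires that $(s,\kappa)$ has the same law under $\mu_{j-1}$ and $\mu_j$, and that the law of $(s\oplus e_\gamma,m)$ under $\mu_{j-1}$ is the law of $(s,m)$ under $\mu_j$.
\end{itemize}
The law of $s$ is the same throughout a run. If it is uniform, we call the run \emph{uniform}. The \emph{cost} of a run is the probability of $f=1$ under $\mu_0$.

\paragraph{Track systems.}
A \emph{track system} consists of $r$ disjoint sequences, the \emph{tracks}, each of at least two \emph{slots}. Slot $u$ takes a value $\omega_u$ in a finite domain $\Omega_u$. A \emph{link} is a pair $(u,u^+)$ of consecutive slots. There are two kinds of constraints.
\begin{itemize}
\item A \emph{pair constraint} forbids an arbitrary set of value pairs of two slots.
\item A \emph{triple constraint} concerns a link $(u,u^+)$ and a slot $u'$ on another track. For given sets $A$ and $B$, it forbids that both $(\omega_u,\omega_{u'})\in A$ and $\omega_{u^+}\in B$.
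\end{itemize}
Some values of the first slot of the first track are \emph{flagged}. A \emph{window} is a union of $r$ links, one from each track. A \emph{port} is a window with one slot removed. Thus windows have $N+1$ slots and ports have $N$.

A \emph{local solution} gives every set $U$ of at most $N+1$ slots a distribution of values. These distributions must be consistent under taking marginals and must satisfy the constraints inside $U$ with probability one. A \emph{window solution} gives such distributions only to the windows, and requires only that windows containing the same port agree on it. In both cases the \emph{cost} is the largest probability that one of the distributions gives to the set of flagged values.

\subsection{The lower bound for $\RLT_t$}

\begin{theorem}
\label{thm:time}
Let $t\geq1$, and let $\mathcal A$ be an algorithm that decides for binary instances whether $\RLT_t(P,D,C)=0$. There is a constant $c$ such that, for all sufficiently large $n$, algorithm $\mathcal A$ makes at least
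\[
n^{2t+1}/(\log n)^c
\]
steps on some instance of order $n$. The same therefore holds for every algorithm that approximates the bound within a finite factor.
\end{theorem}

Four propositions lead from a machine to a QAP instance by way of the three problems above. A diagonal argument then completes the proof.

\begin{proposition}
\label{prop:horn}
Let $M$ be a standard program, $I$ an input, $w$ a word length and $\lambda\geq1$. Put $\Lambda=|M|+|I|+w+\lambda$. In time $\Lambda^{\Ocal(1)}$ one can compute a Horn system with $\Lambda^{\Ocal(1)}$ rules whose goal is derivable if and only if $M$ accepts $I$ within $2^\lambda$ steps. Its dimension $L=\lambda+\Ocal(\log\Lambda)$ is divisible by $N$.
\end{proposition}

\begin{proof}
In this proof, all strings and Boolean circuits have size $\Lambda^{\Ocal(1)}$.

\emph{Reading only once.} We first describe the computation by strings $q_0,\dots,q_T$, where $T=2^{H-1}$ and $H=\lambda+\Ocal(\log\Lambda)$. For $\tau<T$, a fixed circuit computes from $q_\tau$ an $H$-bit \emph{request} $a_\tau$, with $a_\tau\leq\tau$ or $a_\tau=T+\tau$. A second circuit computes $q_{\tau+1}$ from $q_\tau$ and $\ans(a_\tau)$. Here $\ans(a)=q_a$ for $a<T$, and $\ans(a)=0$ otherwise. The requests are pairwise distinct, and the first bit of $q_T$ says whether $M$ accepts within $2^\lambda$ steps.

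To obtain this form, represent the memory of $M$ by a binary tree of depth $w$, with null pointers for untouched subtrees. The string $q_\tau$ contains $\tau$, the input, the registers and counters of $M$, a pointer to the root, a buffer for one path, and a field for one tree node. A pointer to a node is the index of the string in whose field it was created. A memory access requests the existing nodes on the relevant path one by one and copies them to the buffer. It then creates new versions of all $w+1$ nodes of the path, from the leaf upwards. The old versions are no longer reachable, so no node is requested twice. Steps that read nothing request $T+\tau$. We first store the input by such accesses, then simulate at most $2^\lambda$ steps of $M$, and then idle.

\emph{Routes.} For $0\leq j\leq H$, let $A_j(\tau)$ be the leading $j$ bits of $a_\tau$, and put
\[
\rho_j(\tau)=\big|\{\tau'<\tau:\ A_j(\tau')=A_j(\tau)\}\big| .
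\]
Since requests are distinct, $\rho_j(\tau)<2^{H-j}$. A \emph{cell} consists of a type and a position in $\bits^H$. The \emph{route} of $\tau$ visits, for $j=0,\dots,H$, the \emph{main cell} of type $j$ at position $(A_j(\tau),\rho_j(\tau))$. So it starts at position $\tau$ and ends at position $a_\tau$. Let $\beta$ be the $(j+1)$st leading bit of $a_\tau$. Between main cells $j$ and $j+1$, the route visits cells of the types $(j,\beta,i)$ for $i=1,\dots,H-j$. The position of the $i$th one is that of main cell $j$, with its lowest $i$ bits overwritten by those of $\rho_{j+1}(\tau)$. Consecutive positions on a route differ in at most one bit. By Lemma~\ref{lem:routes} below, different routes share no cell.

\emph{Contents.} Using $\Ocal(H^2)$ types in all, we fill cells as follows.
\begin{itemize}
\item The \emph{state cell} at position $\tau\leq T$ holds $q_\tau$.
\item Each cell on the route of $\tau$ holds a \emph{packet}. In main cell $j$ this is the tuple $(a_\tau,\rho_0(\tau),\dots,\rho_j(\tau))$. In a cell of type $(j,\beta,i)$ it also contains $\rho_{j+1}(\tau)$.
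\item Main cell $j<H$ of this route has a \emph{counter cell} at the same position. It holds, for $\beta=0,1$, the number of $\tau'\leq\tau$ with $A_{j+1}(\tau')=(A_j(\tau),\beta)$.
\item Each cell on the route has an \emph{answer cell} at the same position. It holds $\ans(a_\tau)$ and the last packet of the route, which determines the whole route.
\end{itemize}
All other cells are empty. An \emph{inference} is a true statement of the following form: for all positions $s$ in a given subcube, if the cells of two given types at $s\oplus v$ and $s\oplus v'$ are nonempty and their contents pass a given test, then the cell of a given type at $s$ holds a given function of these contents. The test and the function are circuits, and the two source cells may coincide. Note that the numerical predecessor of $s\neq0$ is $s\oplus v$, where $v$ depends only on the number of trailing zeros of $s$. Hence $v$ is constant on each of $H$ subcubes. Therefore $H^{\Ocal(1)}$ inferences produce
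\begin{enumerate}
\item the first packet of a route, from the state cell at the same position;
\item a counter, from the packet at its position and, if $\rho_j(\tau)>0$, the counter at the preceding position;
\item every later packet, from the previous packet and, when leaving a main cell, its counter;
\item the answer at the end of a route, from the last packet and, if $a_\tau<T$, the state cell at the same position;
\item every other answer, from the answer at the next cell of the route;
\item the string $q_{\tau+1}$, from $q_\tau$ and the answer at the start of the route of $\tau$.
\end{enumerate}
In items 3 and 5 we use one inference for each pair of types and each difference $v$ with at most one nonzero bit. Its test checks that the route takes this step. Request $\tau$ needs only counters of earlier requests and strings $q_a$ with $a\leq\tau$. By induction on $\tau$, the inferences produce all nonempty cells from $q_0$.

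\emph{Atoms.} Give the circuit of each inference fan-in at most two, and make every input an ancestor of its test gate. An atom is a triple (position, name, bit value). A name denotes either a bit in the cells of one type or a gate of one inference. Names take $\Ocal(\log\Lambda)$ bits, which we pad so that $N$ divides $L$. For the positions in the subcube of an inference, we include rules that copy source bits to input gates and rules that evaluate a gate from the values of its predecessors. Further rules derive a bit of the target cell from the corresponding output gate together with the value $1$ of the test gate. In each rule, the premises differ from the conclusion by fixed vectors, as required.

Two more atoms serve as axiom and goal. The axiom yields the bits of $q_0$, and the accepting first bit of $q_T$ yields the goal. A test gate receives a value only after all source bits have been derived. By induction on derivations, every derived cell bit is therefore correct. By the previous paragraph, all correct ones are derived. \qed
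\end{proof}

It remains to check that the routes do not collide.

\begin{lemma}
\label{lem:routes}
The routes of two times $\tau'<\tau$ have no common cell.
\end{lemma}

\begin{proof}
For main cells this follows from the definition of $\rho_j$. Suppose that they share a cell of type $(j,\beta,i)$. Then $A_{j+1}(\tau')=A_{j+1}(\tau)$, and $\rho_j(\tau')$ and $\rho_j(\tau)$ agree except in their lowest $i$ bits. Hence
\[
0<\rho_{j+1}(\tau)-\rho_{j+1}(\tau')\leq\rho_j(\tau)-\rho_j(\tau')<2^i .
\]
So the lowest $i$ bits of the two positions differ, a contradiction. \qed
\end{proof}

Next, a short cube program checks a rule at all addresses simultaneously.

\begin{proposition}
\label{prop:program}
For a Horn system of dimension $L$ with $R\geq1$ rules, there is a cube program with $\Ocal(LR)$ instructions and the following properties.
\begin{enumerate}
\item If there is a run of cost $0$, then the goal is underivable.
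\item Every potential $\xi$ yields a uniform run of cost $2^{-L}\xi(s^0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Rules with $v=0$ or $v'=0$ affect neither derivations nor potentials, so we drop them. For a Boolean function $\varphi$ of the state, let $\mathrm{test}(Q,\varphi)$ be the following sequence of local instructions. Set $f:=\varphi$. For each coordinate fixed by $Q$, reset $f:=0$ if $s$ has the wrong value there. Finally require $f=0$. This leaves $g,h,m$ unchanged and demands exactly that $\varphi=0$ whenever $s\in Q$. The program is:
\begin{itemize}
\item[(a)] $\mathrm{test}(\{s^0\},\,g\wedge\neg f)$ and $\mathrm{test}(\{s^1\},\,\neg g)$.
\item[(b)] $\mathrm{move}(\gamma)$ for every coordinate $\gamma$.
\item[(c)] For each rule $(Q,v,v')$: set $m:=g$; apply $\mathrm{move}(\gamma)$ for all $\gamma$ with $v_\gamma=1$; set $h:=m$ and then $m:=g$; apply $\mathrm{move}(\gamma)$ for all $\gamma$ with $v'_\gamma=1$; apply $\mathrm{test}(Q,\,g\wedge\neg h\wedge\neg m)$.
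\end{itemize}

Consider a run of cost $0$. The law of $(s,g)$ never changes. By (b), the law of $s$ is invariant under adding any $e_\gamma$, so it is uniform. Put $\xi(s)=\Pr(g=1\mid s)$. Part (a) gives $\xi(s^0)=0$ and $\xi(s^1)=1$. At the test in (c), we have $\Pr(h=1\mid s)=\xi(s\oplus v)$ and $\Pr(m=1\mid s)=\xi(s\oplus v')$. The union bound gives \eqref{eq:pot}, which proves the first claim.

Now let $\xi$ be a potential. Choose $s$ and $\zeta\in[0,1)$ uniformly and independently. Start with $g=1$ if and only if $\zeta<\xi(s)$, with $f=1$ if and only if $g=1$ and $s=s^0$, and with $h=m=0$. Apply local instructions pointwise, keep $\kappa$ fixed in all moves, and keep $m=0$ in (b). In (c), after moves whose directions add up to $u$ since the last assignment $m:=g$, let $m$ indicate $\zeta<\xi(s\oplus u)$. The last move for $v'$ is the one exception. After it, let $m$ indicate that $\zeta$ lies in a subinterval of $[0,1)$ of length $\xi(s\oplus v')$. For $s\in Q$, choose this interval to contain $[\xi(s\oplus v),\xi(s))$, as \eqref{eq:pot} permits. All moves then have the required laws, and all tests are passed. \qed
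\end{proof}

The next step is the central one. It stores an address of $N\ell$ bits in $N$ slots of $\ell+\Ocal(1)$ bits each.

\begin{proposition}
\label{prop:track}
For a cube program with $L=N\ell$ and $K\geq1$ instructions, there is a track system with $\Ocal(K)$ slots, $\Ocal(K\ell)$ constraints, domains of size $\Ocal(2^\ell)$ and the following properties.
\begin{enumerate}
\item A window solution of cost $0$ yields a run of cost $0$.
\item A uniform run of cost $\theta$ yields a local solution of cost $\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first allow an additional device. Certain ports and windows are \emph{marked}. Each marked port has a \emph{secret} of at most four bits. Each marked window lists some marked ports contained in it, and imposes a \emph{condition} on their secrets and on $\Ocal(1)$ bits of its slots. Lemma~\ref{lem:hide} below replaces this device by pair constraints.

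Split the address into $N$ \emph{registers} of $\ell$ bits. Every slot receives a \emph{nominal value}, which is a function of $(s,f)$. The first track begins with a slot of domain $\bits$ and nominal value $f$, and its value $1$ is flagged. All other slots have domain $\bits^\ell$. We use the name of a slot also for its value.

We build the tracks step by step and maintain a marked \emph{current port}. It consists of the last slot of one track, called \emph{short}, and the last link of each other track. Its nominal values are the $N$ registers in some order, so its values spell an address. Its secret is a state $\sigma$. Initially every track has two slots, and the first track is short. These $2r$ slots form a marked window. It lists the current port, and its condition is that the first slot equals the bit $f$ of the secret.

Let $a_0$ be the last slot of the short track and $(b_0,b_1)$ the last link of another track. Denote the nominal values of $a_0,b_0,b_1$ by $X,Z,Y$, in this order. We use two extension steps. The last links of the remaining $r-2$ tracks belong to all windows and ports of these steps, and we omit them from the notation.

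\emph{Hand-over.} Append to the short track a slot $a_1$ with nominal value $Z$, and impose the pair constraint $a_1=b_0$. The new current port is $\{a_0,a_1,b_1\}$, so the other track becomes short. Mark the window $\{a_0,a_1,b_0,b_1\}$ and list in it the old and the new current port. To perform $\mathrm{local}(\gamma,\mathcal R)$, impose the condition $(s_\gamma,\sigma,\sigma')\in\mathcal R$ on their secrets, reading $s_\gamma$ from the old port. An \emph{idle} hand-over has the condition $\sigma=\sigma'$.

\emph{Square.} This step performs $\mathrm{move}(\gamma)$ when coordinate $\gamma$ lies in the register $Z$. Let a superscript $\circ$ mean that the corresponding bit of an $\ell$-bit value is set to zero. Append to the short track two slots $a_1,a_2$ with nominal values $X\oplus Z^\circ$ and $X$. Append to the other track a slot $b_2$ with nominal value $Z$. For $i,j\in\{0,2\}$, mark the window $W_{ij}=\{a_i,a_1,b_j,b_1\}$ and impose
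\begin{equation}
\label{eq:square}
a_1=a_i\oplus b_j^\circ .
\end{equation}
This equation prescribes each bit of the later slot of a link in terms of the earlier slot and $b_j$. It is thus expressed by $2\ell$ triple constraints. The marked ports are as follows, where $\Phi$ and $\Phi'$ are the old and the new current port and $\eta$ is one bit.
\begin{center}
\begin{tabular}{lll}
\hline
port & listed in & secret\\
\hline
$\Phi=\{a_0,b_0,b_1\}$ & $W_{00}$ & $(\kappa,m)$\\
$\Phi_1=\{a_1,b_0,b_1\}$ & $W_{00},\ W_{20}$ & $(\kappa,\eta)$\\
$\Phi_2=\{a_1,a_2,b_1\}$ & $W_{20},\ W_{22}$ & $(\kappa,\eta)$\\
$\Phi_3=\{a_0,a_1,b_1\}$ & $W_{00},\ W_{02}$ & $(m,\eta)$\\
$\Phi_4=\{a_1,b_1,b_2\}$ & $W_{02},\ W_{22}$ & $(m,\eta)$\\
$\Phi'=\{a_2,b_1,b_2\}$ & $W_{22}$ & $(\kappa,m)$\\
\hline
\end{tabular}
\end{center}
Each of $\Phi_1,\dots,\Phi_4$ contains two of the three terms of \eqref{eq:square}, so it determines values for $X$ and $Z^\circ$. We define its address from these and the other registers, taking $\eta$ as coordinate $\gamma$. By \eqref{eq:square}, the ports listed in one window have the same address outside coordinate $\gamma$. The conditions are:
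\begin{itemize}
\item In $W_{00}$, port $\Phi_1$ has the same coordinate $\gamma$ and the same $\kappa$ as $\Phi$. Port $\Phi_3$ has the \emph{opposite} coordinate $\gamma$ and the same $m$ as $\Phi$.
\item In $W_{20}$ and in $W_{02}$, the two listed secrets are equal.
\item In $W_{22}$, port $\Phi_2$ has the same coordinate $\gamma$ and the same $\kappa$ as $\Phi'$. Port $\Phi_4$ has the same coordinate $\gamma$ and the same $m$ as $\Phi'$.
\end{itemize}

\emph{Schedule.} Before each instruction, make $2r$ idle hand-overs in which the role of the short track advances cyclically. This gives every track two new slots. Before a move, at most two further idle hand-overs bring the required register into the role of $Z$. Indeed, one hand-over makes the second slot of a link the slot of the short track, and the next makes it the first slot of a link. With this schedule every slot lies in $\Ocal(1)$ marked windows and ports, and the size bounds follow. No window or port is marked twice, since those created by a step are distinct and contain a slot of that step.

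\emph{First claim.} Take a window solution of cost $0$. By Lemma~\ref{lem:hide}, each marked port has a well-defined law of address and secret, and all conditions hold. A hand-over supplies the joint distribution required by its local instruction, and an idle one preserves the law. In a square, the law of $(s,\kappa)$ is the same on $\Phi,\Phi_1,\Phi_2,\Phi'$. The law of $(s\oplus e_\gamma,m)$ on $\Phi$ equals the law of $(s,m)$ on $\Phi_3$, on $\Phi_4$ and on $\Phi'$. The laws on the current ports thus form a run, and the initial window shows that its cost is $0$.

\emph{Second claim.} Let $\mu_0,\dots,\mu_K$ be a uniform run. Let $\nu$ be the joint law of the nominal values of all slots under $\mu_0$. It satisfies all constraints imposed so far. For each marked window $W$ we define a law $\nu_W$ by drawing an address and states, and giving the slots their nominal values.
\begin{itemize}
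\item In the initial window, draw from $\mu_0$.
\item In a hand-over, draw from the joint distribution of its instruction. In an idle one, draw from the current $\mu_j$ and repeat the state.
\item In the square of instruction $j$, draw $(s,\kappa,m)$ from $\mu_{j-1}$ for $W_{00}$ and $W_{20}$, and from $\mu_j$ for $W_{02}$ and $W_{22}$. Form the secrets with $\eta=s_\gamma$, except that $\Phi_3$ receives $\eta=1-s_\gamma$ in $W_{00}$.
\end{itemize}
All conditions hold. The slot values in every marked window are distributed as under $\nu$, because $s$ is uniform and only the initial window contains the slot for $f$.

It remains to see that two windows listing the same port agree on the joint law of its values and its secret. For $\Phi_2$ this is the first requirement of a move. The nominal values of $\Phi_3$ do not depend on $s_\gamma$. So its values and secret are a function of $(s\oplus e_\gamma,m)$ in $W_{00}$, and the same function of $(s,m)$ in $W_{02}$. Their laws agree by the second requirement of a move. For every other port, both windows use the same distribution. Lemma~\ref{lem:hide} now gives a local solution of cost $\theta$. \qed
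\end{proof}

The secrets are implemented so that they can be seen only from an entire port.

\begin{lemma}
\label{lem:hide}
Consider a track system with marked ports and windows as above. Assume that each marked port is listed at least once and that each slot lies in $\Ocal(1)$ marked ports and windows. Call the original slot values \emph{public}. One can append $\Ocal(1)$ bits to each slot, and add $\Ocal(1)$ pair constraints per marked window, so that the following holds.
\begin{enumerate}
\item Each secret is a function of the bits appended to its port. Every assignment to a marked window that satisfies the new constraints satisfies its condition.
\item Let $\nu$ be a law of all public values that satisfies the original constraints. For each marked window $W$, let $\nu_W$ be a law of its public values and listed secrets that agrees with $\nu$ and satisfies the condition. Assume that all windows listing a port $\Phi$ induce the same law $\nu_\Phi$ of its public values and its secret. Then there is a local solution whose public marginals are those of $\nu$.
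\end{enumerate}
On sets of at most two slots, this solution arises from $\nu$ by a fixed randomization with $\Ocal(1)$ fair coins, which does not depend on the $\nu_W$.
\end{lemma}

\begin{proof}
For each marked port $\Phi$, append to each of its slots a \emph{share}, a string as long as the secret. Define the secret as the sum modulo $2$ of these $N$ shares.

The condition of a marked window $W$ now depends on $\Ocal(1)$ bits of its slots. Consider a combination of these bits that violates it. For $u\in W$, let $b_u=1$ if the relevant bits of $u$ agree with this combination, and $b_u=0$ otherwise. We exclude $\prod_{u\in W}b_u=1$ by a copy of the gadget in Lemma~\ref{lem:clause} below, with the slots of $W$ as parties. Doing this for every violating combination proves the first claim.

For a set $U$ of at most $N+1$ slots, we sample as follows.
\begin{itemize}
\item[(a)] If $U$ is a marked window, draw its public values and listed secrets from $\nu_U$. Otherwise draw its public values from $\nu$.
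\item[(b)] For each marked port $\Phi\subseteq U$ that has no secret yet, draw one from $\nu_\Phi$ conditioned on the public values of $\Phi$, using fresh randomness.
\item[(c)] For each marked port $\Phi\subseteq U$, draw its shares uniformly subject to their prescribed sum. All other shares in $U$ are independent and uniform.
\item[(d)] Independently for each gadget, draw the bits of its parties in $U$ from the law of Lemma~\ref{lem:clause}, given their values $b_u$.
\end{itemize}
Step (d) is well defined. If $U$ contains all parties of a gadget, then $U$ is its window, the condition holds, and the product of the $b_u$ is zero. All constraints inside $U$ are satisfied.

To check consistency, let $U'\subsetneq U$, so that $|U'|\leq N$. The public values on $U'$ follow $\nu$. If $U'$ is a marked port, its public values and its secret follow $\nu_{U'}$, by (a) or (b). Every other marked port has a slot outside $U'$. Its shares in $U'$ are therefore uniform, and independent of the public values, the secrets and the shares of other ports. Hence the marginal of (a)--(c) on $U'$ is what these steps prescribe for $U'$. Lemma~\ref{lem:clause} gives the same for (d).

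Finally, $N\geq3$, so a set of two slots contains no port. For such sets the procedure uses only $\nu$ and fair coins. \qed
\end{proof}

The gadget multiplies additively shared bits.

\begin{lemma}
\label{lem:clause}
Let parties $1,\dots,k$ hold bits $b_1,\dots,b_k$, where $k\geq2$. One can give each party $\Ocal(k)$ further bits and impose equations, each involving at most two parties, which imply $b_1\cdots b_k=0$. Conversely, for every $b$ with $b_1\cdots b_k=0$ there is a distribution on the solutions, generated by $\Ocal(k^2)$ fair coins, whose marginal on any set $J$ of parties depends only on $(b_j)_{j\in J}$.
\end{lemma}

\begin{proof}
We compute modulo $2$. For $i\leq j$, party $i$ holds a bit $\alpha_{ij}$. For $i<j$, party $j$ holds a bit $\beta_{ij}$. Party $k$ also holds bits $\alpha'_i$ for $i<k$. The equations are
\begin{gather*}
\alpha_{11}=b_1,\qquad
\beta_{ij}=\alpha_{ij}+b_j\alpha_{i,j-1}\quad(i<j),\qquad
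\alpha_{jj}=\sum_{i<j}\beta_{ij}\quad(j\geq2),\\
\alpha'_i=\alpha_{ik}\quad(i<k),\qquad
\alpha_{kk}+\sum_{i<k}\alpha'_i=0 .
\end{gather*}
By induction, the first line gives $\sum_{i\leq j}\alpha_{ij}=b_1\cdots b_j$. The second line then gives $b_1\cdots b_k=0$. If this product is zero, choose the $\alpha_{ij}$ with $i<j$ as independent fair coins. They determine a solution.

Fix a party $e$, and reveal the bits $\alpha_{ij},\beta_{ij}$ of the other parties in the order of $j$. The bits $\alpha_{ij}$ with $i<j$ and $i\neq e$ are fresh coins. So are the bits $\beta_{ej}$, since each is masked by the fresh coin $\alpha_{ej}$. Every other revealed bit is a fixed function of revealed bits and of the $b_j$ with $j\neq e$. If $e\neq k$, this also holds for the bits $\alpha'_i$, where $\alpha'_e$ is determined by the last equation. Thus the joint law of the parties other than $e$ does not depend on $b_e$.

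We may therefore set the $b_e$ with $e\notin J$ to zero one at a time. The product remains zero, and the marginal on $J$ does not change. For a proper subset $J$, this also shows that the marginal is defined for every $(b_j)_{j\in J}$. \qed
\end{proof}

The last reduction turns each track into one cycle of a permutation.

\begin{proposition}
\label{prop:qap}
Consider a track system with $K'$ slots and constraints in total and with domains of size at most $q$. There is a binary instance of order $\Ocal(K'q)$, and one of every larger order, with the following properties.
\begin{enumerate}
\item If $\RLT_t(P,D,C)=0$, then there is a window solution of cost $0$.
\item A local solution of cost $\theta$ yields a feasible $y$ with quadratic cost $0$ and linear cost $\theta$. Each $y_{ij}$ is the probability of a fixed event concerning one link.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} If slot $u$ occurs in $k_u$ constraints, replace it by $2k_u+2$ consecutive \emph{layers}, each a copy of $\Omega_u$. Add one \emph{hub} per track. The hubs and the elements of the layers are the indices of the instance. The following pairs $(i,j)$ are \emph{allowed}:
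\begin{itemize}
\item the pair $(i,i)$, unless $i$ is a hub;
\item from a layer to the next layer of the same slot, the pairs of equal values;
\item from the last layer of $u$ to the first layer of $u^+$, the pairs that no pair constraint forbids;
\item from a hub to the unflagged elements of the first layer of its track, and from the last layer of the track to the hub.
\end{itemize}
Put $c_{ij}=0$ for allowed pairs and $c_{ij}=1$ otherwise. To increase the order, add indices $i$ for which only $(i,i)$ is allowed.

We single out certain pairs of consecutive layers, called \emph{gaps}. Each has a lower and an upper layer. Layers $2e$ and $2e+1$ of slot $u$ form the gap reserved for its $e$th constraint. The last layer of $u$ and the first layer of $u^+$ form the gap of their link. No layer lies in two gaps.

A pair constraint uses the gaps reserved for it at its two slots. Between their lower layers, put $p_{ik}=1$ for the forbidden value pairs. Between their upper layers, put $d_{jl}=1$ everywhere. A triple constraint uses the gap of its link and the gap reserved for it at $u'$. Between their lower layers, put $p_{ik}=1$ for the pairs in $A$. Between their upper layers, put $d_{jl}=1$ whenever the value of $u^+$ lies in $B$. Extend $P$ and $D$ symmetrically, and let all other entries be zero. Different constraints use different pairs of gaps, so these definitions do not conflict.

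\emph{First claim.} Let $y$ be feasible with value $0$. Let $E$ be the linear functional on polynomials of degree at most $r$ that maps a monomial with variable set $S$ to $y_S$. By \eqref{eq:rlt}, $y_S$ cannot increase when $S$ grows. Hence $y_S=0$ whenever $S$ contains a pair that is not allowed.

Write $F\equiv G$ for affine forms whose difference is a linear combination of the assignment equations and the variables of pairs that are not allowed. In a product of at most $r$ affine forms, replacing a factor by an equivalent one does not change the value of $E$.

At an index $i$ other than a hub, the sum of the variables entering $i$ and the sum of those leaving $i$, both without $x_{ii}$, are equivalent to $1-x_{ii}$. Consequently these sums are equivalent for all copies of a value $a$ of a slot $u$. Denote any of them by $[u=a]$. It is also equivalent to the single variable that joins two consecutive copies of $a$. Let $[u=a,\,u^+=b]$ be the corresponding variable in the gap of a link. Then
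\begin{gather*}
\sum_b\,[u=a,\,u^+=b]\equiv[u=a],\qquad
\sum_a\,[u=a,\,u^+=b]\equiv[u^+=b],\\
\sum_a\,[u=a]\equiv1 ,
\end{gather*}
where the last relation follows by induction along the track, starting at the hub.

For a window $W$, give the values $\omega$ the weight
\[
E\Big(\prod_{(u,u^+)\text{ link of }W}[u=\omega_u,\ u^+=\omega_{u^+}]\Big)\geq0 .
\]
By the relations above, this is a probability distribution, and its marginal on a port depends only on the port. A pair constraint on a link of $W$ holds by the choice of allowed pairs. Every other constraint inside $W$ involves two tracks. The probability of a forbidden combination then equals a variable $y_{ijkl}$, with $(i,j)$ and $(k,l)$ in the two gaps of the constraint and $p_{ik}d_{jl}=1$. It is therefore zero. Finally, $[u=a]\equiv0$ for flagged $a$. We have a window solution of cost $0$.

\emph{Second claim.} Let $\omega$ be any assignment to all slots, whether or not it satisfies the constraints. Let $x(\omega)\in X_n$ be the permutation that has, for each track, one cycle through the hub and the copies of the assigned values, and that fixes all other indices. Each row and each column of $x(\omega)$ depends only on the slots of one link.

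For $|S|\leq r$, the function $\prod_{(i,j)\in S}x_{ij}(\omega)$ thus depends on at most $2r=N+1$ slots. Let $y_S$ be its expectation under the local solution. All terms of one equation \eqref{eq:rlt} depend on a common set of at most $2t+2$ slots, and the equation holds for each $\omega$. Hence $y$ is feasible.

If $c_{ij}=1$, then the event $x_{ij}(\omega)=1$ is impossible, or violates a pair constraint, or selects a flagged value. So the linear cost is $\theta$. Now suppose that $p_{ik}d_{jl}=1$. Then $i$ and $k$ lie in the lower layers of the gaps of some constraint, while $j$ and $l$ lie in upper layers. In particular $j\neq i$ and $l\neq k$. The event $x_{ij}(\omega)x_{kl}(\omega)=1$ therefore forces both pairs to cross these gaps, and implies that $\omega$ violates the constraint. Hence $y_{ijkl}=0$. \qed
\end{proof}

We collect the last three reductions in one statement.

\begin{corollary}
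\label{cor:embed}
There is a constant $c_t$ with the following property. Take a Horn system of dimension $L=N\ell$ with $R\geq1$ rules, and let $n\geq c_t2^\ell\ell^2R$. In time $n^2(R+\log n)^{\Ocal(1)}$ one can compute a binary instance of order $n$ and a point $x^\star\in LX_n$ such that:
\begin{enumerate}
\item The entries of $x^\star$ have a common denominator $\Ocal(n^2)$, and $\sum c_{ij}x^\star_{ij}=0$.
\item If $\RLT_t(P,D,C)=0$, then the goal is underivable.
\item Every potential $\xi$ yields a feasible $y$ with quadratic cost $0$, with linear cost $\theta=2^{-L}\xi(s^0)$, and with $|y_{ij}-x^\star_{ij}|\leq\theta$ for all $i,j$.
\end{enumerate}
In particular, $\RLT_t(P,D,C)=0$ if and only if the goal is underivable.
\end{corollary}

\begin{proof}
Apply Prop.~\ref{prop:program}, \ref{prop:track} and~\ref{prop:qap} in turn. There are $\Ocal(\ell^2R)$ slots and constraints, which gives the order. Each matrix entry is found by evaluating explicit equations on strings of length $\ell+\Ocal(1)$, which gives the time bound for the instance.

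The $y_{ij}$ depend only on the distributions on links. By Lemma~\ref{lem:hide}, these arise from the nominal values by a fixed randomization. Define $x^\star$ by applying the same randomization with $s$ uniform and $f=0$. This needs no run, and the resulting distributions on links are consistent and satisfy the pair constraints. Thus $x^\star\in LX_n$, and its linear cost is zero. The nominal values of a link involve at most two registers, so its distribution is found by enumerating $\Ocal(4^\ell)$ equally likely cases. This gives the denominator and the time bound for $x^\star$. In a run of cost $\theta$, replacing $f$ by $0$ changes the nominal values with probability $\theta$. Hence $|y_{ij}-x^\star_{ij}|\leq\theta$. \qed
\end{proof}

\begin{proof}[Thm.~\ref{thm:time}]
Fix an integer $e$ that is large compared with the degree of the word length of $\mathcal A$. Let $\mathcal B$ be a standard program that acts as follows on an input $I=(M,\lambda,n)$ with $n\leq2^\lambda$.
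\begin{enumerate}
\item It computes the Horn system of Prop.~\ref{prop:horn} for the program $M$, the input $I$, the word length $\lambda^e$ and the time bound $2^\lambda$.
\item It computes the instance of order $n$ given by Cor.~\ref{cor:embed}, and rejects if $n$ is too small for this.
\item It emulates $\mathcal A$ on this instance, and accepts if and only if the bound is zero.
\end{enumerate}
We run $\mathcal B$ with word length $\lambda^e$. This suffices for its own data and for emulating each step of $\mathcal A$ in $\lambda^{\Ocal(1)}$ steps.

Now take $M=\mathcal B$. The Horn system has dimension $\lambda+\Ocal(\log\lambda)$ and $\lambda^{\Ocal(1)}$ rules. So there is a constant $c'$ such that step 2 succeeds whenever $\lambda$ is large and $n\geq2^{\lambda/N}\lambda^{c'}$. Given a large $n$, choose the largest $\lambda$ that satisfies this inequality. Then
\[
2^\lambda\geq n^N/(\log n)^{\Ocal(1)},\qquad \lambda=\Theta(\log n),\qquad n\leq2^\lambda .
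\]
By construction, $\mathcal B$ accepts $I$ if and only if it does not accept $I$ within $2^\lambda$ steps. It must therefore run for more than $2^\lambda$ steps. Since $N\geq3$, steps 1 and 2 take only $n^2\lambda^{\Ocal(1)}=o(2^\lambda)$ of them. Hence $\mathcal A$ makes at least $2^\lambda/\lambda^{\Ocal(1)}$ steps on the instance. \qed
\end{proof}

\begin{remark}
The Gilmore--Lawler bound $\min_{x\in X_n}\sum(l_{ij}+c_{ij})x_{ij}$ is provably easier. For binary instances,
\[
l_{ij}=\max\Big\{0,\ \sum_kp_{ik}+\sum_ld_{jl}-(n-1)\Big\},\qquad
u_{ij}=\min\Big\{\sum_kp_{ik},\ \sum_ld_{jl}\Big\},
\]
and the remaining linear assignment problem takes time $\Ocal(n^{2.5}\log n)$ by \cite{GT89}.
\end{remark}

\subsection{The encoding length of $\RLT_t$}

The same construction shows that the bound can be almost as long to write down as there are equations in \eqref{eq:rlt}. Here the exponent is optimal, and no machine model is involved.

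\begin{example}[Counting]
\label{ex:count}
Read the atoms as the integers $0,\dots,2^L-1$, with axiom $0$ and goal $2^L-1$. For $0\leq j<L$, let $Q_j$ consist of the atoms with exactly $j$ trailing zeros, and take the rule $(Q_j,v,v)$ with $v=2^{j+1}-1$. These $L$ rules derive $s$ from $s-1$, so the goal is derivable. Condition \eqref{eq:pot} reads $\xi(s)\leq2\xi(s-1)$, so $\xi(s)=2^{\,s+1-2^L}$ is a potential.

Given $n$, choose the largest $\ell$ for which Cor.~\ref{cor:embed} applies with $R=L=N\ell$. Then $2^\ell=\Omega(n/\log^3n)$, and the resulting instance satisfies
\begin{equation}
\label{eq:tiny}
0<\RLT_t(P,D,C)\leq\theta\leq2^{-2^L},\qquad 2^L=\Omega\big(n^N/\log^{3N}n\big).
\end{equation}
\end{example}

\begin{theorem}
\label{thm:digits}
Among binary instances of order $n$, the largest number of binary digits in the reduced denominator of $\RLT_t(P,D,C)$ is
\[
\Ocal(n^{2t+1})\qquad\text{and}\qquad\Omega\big(n^{2t+1}/\log^{6t+3}n\big).
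\]
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:tiny}. For the upper bound, the denominator divides the determinant of a nonsingular square submatrix of the constraint matrix. This submatrix has order $\Ocal(n^N)$. A column with $|S|=r$ has at most $2r$ nonzero entries, all equal to $1$. There are only $\Ocal(n^{N-1})$ other columns, each of norm $n^{\Ocal(1)}$. By Hadamard's inequality, the determinant has absolute value at most
\[
(2r)^{\Ocal(n^N)}\cdot n^{\Ocal(n^{N-1})}=2^{\Ocal(n^N)} .
\]
This proves the claim. \qed
\end{proof}

\section{Cuts for the linearization of Xia and Yuan}
\label{sec:cuts}

We return to the approach of \cite{HR17} and set $t=1$. Given a point of $LXY(D,P)$, one would like to find an inequality that is valid for $PAJ(D,P)$ and cuts it off. Merely deciding whether such an inequality exists takes nearly cubic time. The matrix $C$ plays no role in this problem.

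\begin{theorem}[Separation]
\label{thm:sep}
Consider inputs consisting of symmetric 0/1 matrices $P,D$ with zero diagonal and a point $(x^\star,0)\in LXY(D,P)$ with common denominator $\Ocal(n^2)$. Every algorithm that decides on these inputs whether $(x^\star,0)\in PAJ(D,P)$ needs $n^3/(\log n)^{\Ocal(1)}$ steps in the worst case.
\end{theorem}

\begin{proof}
Take the instance and the point of Cor.~\ref{cor:embed}. If the goal is underivable, there is a potential with $\theta=0$, and so $(x^\star,0)\in PAJ(D,P)$. Conversely, a preimage $y$ of $(x^\star,0)$ has quadratic and linear cost zero, so the goal is underivable.

The inequalities \eqref{eq:xy} can be checked in time $\Ocal(n^{2.81})$. Indeed, $l_{ij}$ and $u_{ij}$ are given by row sums, and the remaining sums are the entries of $Px^\star D$, to which Strassen's algorithm \cite{S69} applies. A point that violates them lies outside $PAJ(D,P)$. In the proof of Thm.~\ref{thm:time}, we may therefore replace step 3 by this check, followed by the given algorithm if the check is passed. The additional work is $o(2^\lambda)$, so the conclusion is unchanged. \qed
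\end{proof}

The cuts themselves can be as long as the time needed to detect them.

\begin{theorem}[Coefficients]
\label{thm:coef}
For all sufficiently large $n$ there are symmetric 0/1 matrices $P,D$ and a point $(x^\star,0)\notin PAJ(D,P)$, with common denominator $\Ocal(n^2)$, such that:
\begin{enumerate}
\item Every integral inequality that is valid for $PAJ(D,P)$ and cuts off $(x^\star,0)$ has a coefficient with $\Omega(n^3/\log^9n)$ binary digits.
\item The point lies in $LXY(D,P)$ and satisfies all $ab$-cuts.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the Horn system of Example~\ref{ex:count}. Its goal is derivable, so $(x^\star,0)\notin PAJ(D,P)$ as in the previous proof. By Cor.~\ref{cor:embed}, there is a point $(x,0)\in PAJ(D,P)$ with $|x_{ij}-x^\star_{ij}|\leq\theta$ for all $i,j$.

Let $\alpha x+\beta z\leq\gamma$ be a valid integral inequality that cuts off $(x^\star,0)$, and let $\Delta$ be the common denominator of $x^\star$. Then
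\[
\frac1\Delta\leq\alpha x^\star-\gamma\leq\alpha(x^\star-x)\leq n^2\,\theta\,\max_{i,j}|\alpha_{ij}| .
\]
Together with \eqref{eq:tiny}, this proves the first claim.

The inequalities \eqref{eq:xy} are valid for $PAJ(D,P)$ and have integral coefficients of absolute value at most $n$. By the first claim they hold at $(x^\star,0)$. For fixed $a,b$, maximizing the right-hand side of \eqref{eq:ab} at $x^\star$ is the dual of a transportation problem with costs $p_{ak}d_{bl}\in\bits$, supplies and demands $x^\star_{ab}$, and capacities $x^\star_{kl}$. This problem is feasible: write $x^\star$ as a convex combination of permutations and keep those that use $(a,b)$. By total unimodularity, the dual has an integral optimal solution with entries of absolute value $n^{\Ocal(1)}$. By the first claim, the corresponding cut is not violated, and so no $ab$-cut is. \qed
\end{proof}

\begin{remark}
Thm.~\ref{thm:coef} applies to all cut families drawn from the projection, however many cuts they contain. If their integral coefficients have $\Ocal(n^{3-\varepsilon})$ digits, then on some 0/1 instances they do not describe $PAJ(D,P)$.
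\end{remark}

\section{Outlook}

Level $t$ of the RLT hierarchy can carry out an arbitrary computation whose length is, up to logarithmic factors, the number of its equations. This happens already for symmetric 0/1 instances of Koopmans--Beckmann form. As a result, no deterministic method computes the bound in time $\Ocal(n^{2t+1-\varepsilon})$, and passing to the variables of Xia and Yuan does not avoid the cubic cost at the first level.

Several questions remain. The exponent of Thm.~\ref{thm:digits} is optimal, but we have no algorithm that matches Thm.~\ref{thm:time}. It is open whether the time bound can be raised to the number of variables, $n^{2t+2}$. Our time bounds concern deterministic algorithms and exact answers or relative error. They say nothing about a fixed absolute tolerance, since the positive bounds in our instances may be exponentially small. Finally, the distributions that we construct need not have positive semidefinite moment matrices, so the semidefinite strengthenings of the bound of Adams and Johnson require a further idea.

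\end{document}
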